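# A SHARP WEIGHTED OSGOOD CONDITION FOR PARAMETRIC PARABOLIC OBSTACLE PROBLEMS, WITH APPLICATIONS TO OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider parametric obstacle problems for the parabolic $p$-Laplacian, $p\ge2$, with an interval-valued reaction whose modulus of continuity in the state is $\theta(t)\kappa(z)\omega(\cdot)$. Here $\theta$ is integrable, $\kappa$ is a given square integrable weight, and $\omega$ is a given concave modulus. Let $M(\rho)$ be the largest mean value of $\kappa$ over a ball of radius at least $\rho$. Under standard hypotheses on the other data, we prove that the solution set depends continuously on the parameter for all such problems if and only if $\int_0^1 d\rho/(M(\rho)\omega(\rho))=\infty$. The same condition characterizes uniqueness and the continuity of optimal values. For $p>2$ it is necessary even when $\theta\equiv1$. In particular, a Lipschitz coefficient lying in every $L^s$, $s<\infty$, can produce a jump of the solution set. This determines how far the Lipschitz hypothesis in Papageorgiou's continuity theorem can be relaxed for obstacle problems, and shows that two applications of that theorem need stronger hypotheses than those stated.

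## 1. INTRODUCTION

Let $T=[0,b]$, let $Z\subseteq\mathbb R^N$ be a bounded connected open set with smooth boundary, and let $2\le p<\infty$. The subject of this paper is the parametric obstacle problem

$$(1)\qquad\left\{\begin{array}{c}\dot x(t)+\partial\varphi(t,x(t),\lambda)\ni f(t)\ \text{ a.e. on }T,\qquad x(0)=x_0(\lambda),\\[2pt] \xi_1(t,z,x(t,z),\lambda)\le f(t,z)\le\xi_2(t,z,x(t,z),\lambda)\ \text{ a.e. on }T\times Z\end{array}\right\}$$

in $H=L^2(Z)$. The parameter $\lambda$ ranges over a metric space $E$, and

$$\varphi(t,x,\lambda)=\frac1p\int_Za(z,\lambda)\|Dx\|_N^p\,dz\quad\text{for }x\in K(t)=\{u\in W^{1,p}(Z):u\ge g(t,\cdot)\},$$

with $\varphi=+\infty$ elsewhere. The norm $\|\cdot\|_N$ is either the $l^p$-norm, as in [10], or the Euclidean norm. We write $S(\lambda)\subseteq C(T,H)$ for the set of strong solutions of (1).

Papageorgiou [10] proved that the solution set of an abstract subdifferential inclusion is Vietoris and Hausdorff continuous in the parameter. Besides hypotheses of Mosco convergence and compactness, he requires the multivalued term to be Lipschitz in the norm of the state space. Problem (1) is, up to the sign of $f$, his first application. There the Lipschitz hypothesis takes the pointwise form

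$$(2)\qquad|\xi_i(t,z,x,\lambda)-\xi_i(t,z,y,\lambda)|\le k(t,z)\,\omega(|x-y|),\qquad i=1,2,$$

with $\omega(s)=s$. This gives the abstract Lipschitz hypothesis when $k\in L^1(T,L^\infty(Z))$. Theorem 5.1 of [10] is stated for $k\in L^1(T,L^2(Z))$. However, its proof uses $\|k(t,\cdot)\|_2$ as a Lipschitz constant in $L^2(Z)$, and multiplication by an unbounded function is not bounded on that space. This leaves the question of how singular $k$ may be.

We answer it for each individual spatial weight. Let $0\le\kappa\in L^2(Z)$, and let $M(\rho)$ be the largest mean value of $\kappa$ over a ball of radius at least $\rho$. Under the hypotheses of Sections 2 and 3, $S(\cdot)$ is continuous for all data satisfying (2) with $k=\theta(t)\kappa(z)$, $\theta\in L^1(T)$, if and only if

$$(3)\qquad\int_0^1\frac{d\rho}{M(\rho)\,\omega(\rho)}=\infty.$$

For $p>2$, condition (3) is necessary already for $k=\kappa(z)$. The result extends to bounded families of weights (Theorem 5.1), so it also tells us for which Banach spaces $X\hookrightarrow L^2(Z)$ the hypothesis $k\in L^1(T,X)$ suffices. For $\omega(s)=s$ the Orlicz space $\exp L$ does, while no $L^s(Z)$ with $s<\infty$ does. Consequently Theorem 5.1 of [10] fails as stated, and we show that Theorem 5.2 of [10] does too. Our examples do not contradict the abstract theorems of that paper.

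For bounded $\kappa$, (3) is Osgood's condition. Its role for semilinear parabolic equations was studied by Fujita-Watanabe [4] and Laister-Robinson-Sierżęga [7]. Díaz-Díaz [2] treat abstract evolutions under Osgood conditions with a time-dependent factor. Benedikt et al. [1] proved nonuniqueness for the parabolic $p$-Laplacian with a reaction that is non-Lipschitz on part of the domain. The closest work known to us on unbounded weights is that of Iagar-Muñoz-Sánchez [5]. They found a self-similar solution issuing from zero for the porous medium equation with a reaction, possibly linear, weighted by a negative power of $|z|$. We do not know of an earlier criterion for general weights. Our sufficiency proof adapts the uniqueness arguments of Yudovich [14] and Vishik [11] for the Euler equations, in which a cutoff is tuned to the distance between two solutions.

Most of the work goes into necessity. The weight has no symmetry or regularity. At different scales its large means may occur in distant parts of $Z$, or close to $\partial Z$, while for $p>2$ a small perturbation of a constant state hardly spreads. We therefore construct a reference solution, driven by a small bounded force, whose gradient is nonzero on a moving ball. This ball carries the perturbation from one concentration of $\kappa$ to the next. The estimate behind the construction uses logarithmic test functions, an idea of Nash [9] and Moser [8].

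Section 3 proves sufficiency and Section 4 contains the construction. Section 5 gives the full characterization and its consequences for optimal values, and Section 6 gives examples.

## 2. PRELIMINARIES

We denote by $B(z,r)$ an open Euclidean ball, by $\|\cdot\|_s$ the norm of $L^s(Z)$, and by $(\cdot,\cdot)$ the inner product of $H$. A multifunction is Vietoris continuous if it is both upper and lower semicontinuous (u.s.c. and l.s.c.). For nonempty compact values this is equivalent to continuity in the Hausdorff metric. Set

$$\mathcal Y=W^{1,2}(T,H)\cap L^\infty(T,W^{1,p}(Z)).$$

Bounded subsets of $\mathcal Y$ are relatively compact in $C(T,H)$, by the Rellich and Arzelà-Ascoli theorems.

Throughout the paper we fix a modulus and a family of weights.

- The function $\omega:\mathbb R_+\to\mathbb R_+$ is continuous, concave and nondecreasing, and vanishes exactly at $0$. Thus $\omega$ is subadditive and $\omega(s)/s$ is nonincreasing.
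- The set $\mathcal W\subseteq L^2(Z)$ is bounded, consists of nonnegative functions, and contains a nonzero one. It may be a singleton.

We extend the weights by zero and define

$$M(\rho)=\sup\Big\{\frac1{|B(z,r)|}\int_{B(z,r)}\kappa\ :\ \kappa\in\mathcal W,\ z\in\mathbb R^N,\ r\ge\rho\Big\}.$$

This function is finite, positive and nonincreasing. From now on (3) refers to this $M$.

Our hypotheses on the obstacle, the coefficient and the initial state are as follows.

$H(g)$: $g\in W^{1,2}(T,L^2(Z))\cap W^{1,1}(T,W^{1,p}(Z))$.

$H(a)$: $a(\cdot,\lambda)$ is measurable and lies between two positive constants, uniformly for $\lambda$ in compact sets. If $\lambda_n\to\lambda$, then $a(\cdot,\lambda_n)\to a(\cdot,\lambda)$ a.e.

$H_0$: $x_0:E\to H$ is continuous, takes values in $K(0)$, and maps compact sets to bounded subsets of $W^{1,p}(Z)$.

We use the following case of the theorem of Yamada [12] and Yotsutani [13], together with its a priori estimates.

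*Let $\varphi^t\ge0$, $t\in T$, be proper, convex and lower semicontinuous on $H$, and let $r_1\in W^{1,2}(T)$, $r_2\in W^{1,1}(T)$. Suppose that for $t\le s$ and $x\in\operatorname{dom}\varphi^t$ there is $\hat x$ with*

$$\|\hat x-x\|_2\le|r_1(s)-r_1(t)|,\qquad\varphi^s(\hat x)\le\varphi^t(x)+|r_2(s)-r_2(t)|(1+\varphi^t(x)).$$

*Then for $f\in L^2(T,H)$ and $x_0\in\operatorname{dom}\varphi^0$, the problem $\dot x+\partial\varphi^t(x)\ni f$, $x(0)=x_0$, has a unique strong solution. Its $W^{1,2}(T,H)$-norm and $\sup_t\varphi^t(x(t))$ are bounded in terms of $b,r_1,r_2$ and bounds for $\|f\|_{L^2(T,H)}$, $\|x_0\|_2$ and $\varphi^0(x_0)$.*

The choice $\hat x=x+g(s)-g(t)$ shows that this applies to $\varphi(\cdot,\cdot,\lambda)$, uniformly for $\lambda$ in compact sets. We write $P(f,\lambda)$ for the solution with initial state $x_0(\lambda)$. It stays bounded in $\mathcal Y$ when $f$ is bounded in $L^2(T,H)$ and $\lambda$ lies in a compact set. The inclusion means that, for almost all $t$, we have $x(t)\in K(t)$ and

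$$(4)\qquad(\dot x-f,u-x)+\int_Za\,A(Dx)\cdot D(u-x)\,dz\ge0\quad\text{for all }u\in K(t),$$

where $A$ is the gradient of $\zeta\mapsto\frac1p\|\zeta\|_N^p$.

**Lemma 2.1.** *Assume $H(g)$, $H(a)$, $H_0$, and let $x=P(f,\lambda)$, $y=P(f',\lambda)$.*

(i) *For $s=1,2$ we have $\|x(t)-y(t)\|_s\le\int_0^t\|f-f'\|_s\,d\tau$.*

(ii) *If $f-f'\le\beta(t)$ a.e., with $0\le\beta\in L^2(T)$, then $x(t)-y(t)\le\int_0^t\beta\,d\tau$.*

(iii) *If $f_n\to f$ weakly in $L^2(T,H)$ and $\lambda_n\to\lambda$, then $P(f_n,\lambda_n)\to x$ in $C(T,H)$.*

*Proof.* Let $\zeta$ be one of the functions

$$x-y,\qquad\max\{-\varepsilon,\min\{x-y,\varepsilon\}\},\qquad\Big(x-y-\int_0^t\beta\Big)^+.$$

Then $x-\zeta$ and $y+\zeta$ lie between $x$ and $y$, so they belong to $K(t)$. We use them in the inequalities (4) for $x$ and $y$ respectively. By the monotonicity of $A$, the sum gives $(\dot x-\dot y,\zeta)\le(f-f',\zeta)$. Integration yields (i) and (ii). For the second choice of $\zeta$ we divide by $\varepsilon$ and let $\varepsilon\to0$.

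For (iii), put $x_n=P(f_n,\lambda_n)$ and $a_n=a(\cdot,\lambda_n)$. Testing each inequality with the other solution, we find

$$\tfrac12\|x_n(t)-x(t)\|_2^2\le\tfrac12\|x_n(0)-x(0)\|_2^2+\int_0^t(f_n-f,x_n-x)+\int_0^b\!\!\int_Z|a_n-a||A(Dx)||Dx_n-Dx|.$$

The sequence $\{x_n\}$ is bounded in $\mathcal Y$. Along any subsequence that converges in $C(T,H)$, the right side tends to zero, the last term by Hölder's inequality and dominated convergence. So $x$ is the only limit point. □

We also need the interior Hölder estimate for bounded solutions. See DiBenedetto [3], Chapter III, Theorem 1.1, for $p>2$, and [6], Chapter III, for $p=2$. It applies because $A(\zeta)\cdot\zeta\ge c|\zeta|^p$ and $|A(\zeta)|\le C|\zeta|^{p-1}$.

**Lemma 2.2.** *There are $\nu\in(0,1)$ and $C>0$, depending only on $N$ and $p$, with the following property. If $u$ is a weak solution of $u_t-\operatorname{div}A(Du)=f$ in $(-1,1)\times B(0,5)$, with $2\le u\le6$ and $|f|\le2$, then $u$ is continuous and*

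$$|u(0,z)-u(0,z')|\le C|z-z'|^\nu\quad\text{for }z,z'\in B(0,2).$$

## 3. CONTINUOUS DEPENDENCE RESULTS

We separate the hypotheses on the reaction into two parts.

$H(\xi)$: $\xi_1\le\xi_2$ are real functions on $T\times Z\times\mathbb R\times E$ such that, for $i=1,2$,

1. $(t,z)\to\xi_i(t,z,x,\lambda)$ is measurable;
2. $(x,\lambda)\to\xi_i(t,z,x,\lambda)$ is continuous;
3. for each compact $E_0\subseteq E$ there are nonnegative $\beta_0\in L^2(T\times Z)$ and $\beta_1\in L^2(T)$ with $|\xi_i(t,z,x,\lambda)|\le\beta_0(t,z)+\beta_1(t)|x|$ for $\lambda\in E_0$.

$H(k)$: For each $\lambda\in E$, inequality (2) holds for almost all $(t,z)$ and all $x,y$, with $k(t,z)=\theta(t)\kappa(t,z)$. Here $0\le\theta\in L^1(T)$, $\kappa$ is measurable, and $\kappa(t,\cdot)\in\mathcal W$ for almost all $t$.

We call the data of (1) *admissible* if $H(g)$, $H(a)$, $H_0$, $H(\xi)$ and $H(k)$ hold.

*Remark.* No uniformity in $\lambda$ is required in $H(k)$. The remaining hypotheses differ from those of [10], Theorem 5.1, in three technical respects: $\beta_1$ does not depend on $z$, the obstacle is absolutely continuous in $W^{1,p}(Z)$, and the initial energy is assumed bounded on compact sets of parameters. For $\omega(s)=s$, the example of Section 4 satisfies both sets of hypotheses.

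Upper semicontinuity does not involve $H(k)$. It follows from a compactness argument like that of [10].

**Proposition 3.1.** *If $H(g)$, $H(a)$, $H_0$ and $H(\xi)$ hold, then $S(\cdot)$ has nonempty compact values and is u.s.c.*

*Proof.* Fix a compact $E_0\subseteq E$. Let $R$ be the solution of

$$R(t)=\sup_{\lambda\in E_0}\|P(0,\lambda)\|_{C(T,H)}+\int_0^t\beta\,d\tau,\qquad\beta(t)=\|\beta_0(t,\cdot)\|_2+\beta_1(t)R(t).$$

The set $\mathcal V=\{f:\|f(t)\|_2\le\beta(t)\text{ a.e.}\}$ is convex, and it is compact and metrizable in the weak topology of $L^2(T,H)$. By Lemma 2.1(i) and Gronwall's inequality, it contains every $f$ that occurs in (1) with $\lambda\in E_0$.

By $H(\xi)$ and Vitali's theorem, the superposition operators $\hat\xi_i:C(T,H)\times E_0\to L^2(T,H)$ are continuous. By Lemma 2.1, $f\to\hat\xi_1(P(f,\lambda),\lambda)$ is then a weakly continuous map of $\mathcal V$ into itself. The Schauder-Tychonoff theorem gives $S(\lambda)\ne\varnothing$.

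The pairs $(f,\lambda)\in\mathcal V\times E_0$ with

$$\hat\xi_1(P(f,\lambda),\lambda)\le f\le\hat\xi_2(P(f,\lambda),\lambda)$$

form a closed, hence compact, set. By Lemma 2.1(iii), the graph of $S$ over $E_0$ is compact. Taking for $E_0$ a convergent sequence together with its limit completes the proof. □

The next lemma explains why only the mean values of the weight matter.

**Lemma 3.2.** *For every $R>0$ there is $C>0$ such that*

$$\int_Z\kappa\,\omega(|w|)\,dz\le C\,M(\rho)\,\omega(\rho)$$

*whenever $\kappa\in\mathcal W$, $0<\rho\le1$, $\|w\|_{W^{1,2}(Z)}\le R$ and $\|w\|_1\le\rho$.*

*Proof.* Extend $|w|$ to a function $u$ on $\mathbb R^N$ with $\|u\|_{L^1}\le C\rho$ and $\|Du\|_{L^2}\le CR$. Let a subscript $\rho$ denote the average over balls of radius $\rho$. Then

$$\int_Z\kappa|w|=\int\kappa_\rho u+\int\kappa(u-u_\rho)\le M(\rho)\|u\|_{L^1}+\rho\|\kappa\|_2\|Du\|_{L^2}\le C\rho M(\rho),$$

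because $M(\rho)\ge M(1)>0$. Likewise $\|\kappa\|_1\le CM(\rho)$. It remains to use $\omega(s)\le\omega(\rho)(1+s/\rho)$. □

**Proposition 3.3.** *If (3) holds, the data are admissible, and $\xi_1=\xi_2$, then each $S(\lambda)$ is a singleton.*

*Proof.* Let $w\in\mathcal Y$ be the difference of two solutions, and set

$$Y(t)=\int_0^t\theta\int_Z\kappa\,\omega(|w|)\,dz\,d\tau.$$

Lemma 2.1(i) gives $\|w(t)\|_1\le Y(t)$. Let $0<\varepsilon<1$. By Lemma 3.2, $\dot Y\le C\theta\,M(Y+\varepsilon)\,\omega(Y+\varepsilon)$ as long as $Y+\varepsilon\le1$. Hence

$$\int_\varepsilon^{\min\{1,Y(b)+\varepsilon\}}\frac{d\rho}{M(\rho)\omega(\rho)}\le C\|\theta\|_{L^1(T)}.$$

Letting $\varepsilon\to0$ and using (3), we get $Y(b)=0$. □

**Theorem 3.4.** *If (3) holds and the data are admissible, then $S(\cdot)$ is Vietoris and Hausdorff continuous.*

*Proof.* By Proposition 3.1, only lower semicontinuity remains. Let $\lambda_n\to\lambda$ and $x\in S(\lambda)$, with forcing $f$. Choose a measurable $s:T\times Z\to[0,1]$ such that

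$$f=(1-s)\hat\xi_1(x,\lambda)+s\hat\xi_2(x,\lambda).$$

Replace both $\xi_1$ and $\xi_2$ by $(1-s)\xi_1+s\xi_2$. The new data are admissible, and their solution multifunction $S'$ satisfies $S'\subseteq S$. By Propositions 3.1 and 3.3, $S'$ is single-valued and continuous. Thus $S'(\lambda_n)\in S(\lambda_n)$ converges to $S'(\lambda)=x$. □

## 4. A DISCONTINUOUS SOLUTION MULTIFUNCTION

In this section we assume that the integral in (3) is finite. Constants $c,C,C_1,C_2$, and the meaning of "large $j$", depend only on $N,p,Z,\mathcal W,\omega$. We put

$$q=\frac1{2p-3}\in(0,1],\qquad n_0=\begin{cases}\max\{4,p/(p-2)\}&\text{if }p>2,\\4&\text{if }p=2,\end{cases}$$

and $\mathbf 1=(1,\dots,1)\in\mathbb R^N$. Fix $0\le\psi\in C_c^\infty(B(0,1))$ with $\int\psi^p=1$, and define the probability densities

$$\mu_{y,r}(z)=r^{-N}\psi\big((z-y)/r\big)^p.$$

For $0<\delta\le1$, let $\Phi_\delta(s)=\log(\delta/s)+s/\delta-1$ if $0<s\le\delta$, and $\Phi_\delta(s)=0$ if $s\ge\delta$. Then $\Phi_\delta'(s)=-(1/s-1/\delta)^+$ and

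$$(5)\qquad0\le\Phi_\delta(s)\le\log^+(1/s)\le\Phi_\delta(s)+1+\log(1/\delta).$$

Our first lemma bounds the loss of positivity along a moving ball. For a function $\eta\ge0$ we always write $d=\eta^{p-2}$, with $d\equiv1$ when $p=2$.

**Lemma 4.1.** *Let $I=[t',t'']\subseteq T$. Let $y:I\to Z$ and $r:I\to(0,1]$ be Lipschitz, with $B(y(t),r(t))\subseteq Z$, and let $\eta:I\to[0,1]$ be continuous. Suppose that $w\in\mathcal Y$ is bounded below by a positive constant on $I\times Z$ and that, for almost all $t\in I$,*

$$(6)\qquad w_t-\operatorname{div}\big[A(\eta\mathbf 1+Dw)-A(\eta\mathbf 1)\big]=h$$

*weakly in $B(y(t),r(t))$, where $0\le h\le1$. Let $0<\delta\le\min_Ir^{n_0}$ and $\Psi_\delta(t)=\int\Phi_\delta(w(t))\,\mu_{y(t),r(t)}\,dz$. Then*

$$(7)\qquad\Psi_\delta(t'')+\frac12\int_I\int_{\{w\le\delta/2\}}\frac hw\,\mu_{y,r}\,dz\,dt\le\Psi_\delta(t')+C\int_I\Big(\frac{|\dot y|^2+\dot r^2}{d}+\frac d{r^2}+1\Big)dt,$$

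*with the convention $0/0=0$.*

We call the last integral in (7) the *cost* of the path $(y,r)$.

*Proof.* Let $G$ be the bracket in (6). We have

$$G\cdot Dw\ge c\,(d|Dw|^2+|Dw|^p),\qquad|G|\le C\,(d|Dw|+|Dw|^{p-1}).$$

These are the usual inequalities for the map $\zeta\to|\zeta|^{p-2}\zeta$. We apply them to vectors for the Euclidean norm, and to each coordinate for the $l^p$-norm.

Write $\mu=\mu_{y(t),r(t)}$. Then $\mu_t=-\operatorname{div}(\mu U)$, where $U=\dot y+\dot r(z-y)/r$. The function $\Psi_\delta$ is absolutely continuous, and $\Phi_\delta'(w)\mu$ is an admissible test function in (6). Therefore

$$\dot\Psi_\delta-\int\Phi_\delta'(w)h\mu=\int_{\{w<\delta\}}\Big(-\frac{\mu\,G\cdot Dw}{w^2}-\Phi_\delta'(w)\,G\cdot D\mu+\Phi_\delta'(w)\,\mu\,U\cdot Dw\Big).$$

Put $Q=|Dw|/w$. Since $|\Phi_\delta'(w)|\le1/w$, the integrand on the right is at most

$$-c\mu\,(dQ^2+w^{p-2}Q^p)+C|D\mu|\,(dQ+w^{p-2}Q^{p-1})+\mu|U|Q.$$

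This vanishes where $\mu=0$. Elsewhere, by Young's inequality and $w<\delta$, it is at most

$$C\Big(d\,\frac{|D\mu|^2}{\mu}+\delta^{p-2}\frac{|D\mu|^p}{\mu^{p-1}}+\frac{\mu|U|^2}d\Big).$$

By the definition of $\mu$, the integral of this expression is at most

$$C\Big(\frac d{r^2}+\frac{\delta^{p-2}}{r^p}+\frac{|\dot y|^2+\dot r^2}d\Big).$$

The middle term is at most $1$ if $p>2$, and it equals $d/r^2$ if $p=2$. Finally, $-\Phi_\delta'(w)$ is nonnegative, and it is at least $1/(2w)$ where $w\le\delta/2$. Integration in time gives (7). □

Next we choose the balls on which perturbations will be amplified. Set

$$\ell_j=\exp(-2^j),\qquad\rho_j=\ell_j^{1/(4N+4)},\qquad\sigma_j=2^{-j},\qquad\Gamma_j=\frac{M(\rho_j)\,\omega(\rho_j)}{\rho_j}.$$

Since $M(\rho)\omega(\rho)/\rho$ is nonincreasing,

$$\int_{\rho_j}^{\rho_{j-1}}\frac{d\rho}{M(\rho)\omega(\rho)}\ge\frac{\log(\rho_{j-1}/\rho_j)}{\Gamma_j}=\frac{2^{j-1}}{(4N+4)\Gamma_j}.$$

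Our assumption therefore gives

$$(8)\qquad\sum_j\frac{2^j}{\Gamma_j}<\infty.$$

**Lemma 4.2.** *For large $j$ there are $\kappa_j\in\mathcal W$ and $y_j\in Z$ such that $\operatorname{dist}(y_j,\partial Z)\ge\sqrt{\ell_j}$ and*

$$\int\min\{\kappa_j,1/\ell_j\}\,\mu_{y_j,\ell_j}\,dz\ge2^{-N-2}M(\rho_j).$$

*Proof.* We omit the index $j$. Choose $\kappa\in\mathcal W$ and a ball $B(z_0,r)$, $r\ge\rho$, on which the mean of $\kappa$ is at least $M(\rho)/2$. Let

$$Z'=\{z\in Z:\operatorname{dist}(z,\partial Z)\ge2\sqrt\ell,\ \kappa(z)\le1/\ell\}.$$

By the smoothness of $\partial Z$ and Chebyshev's inequality, $|Z\setminus Z'|\le C\sqrt\ell$. Hence

$$\int_{Z\setminus Z'}\kappa\le C\ell^{1/4}=C\rho^{N+1}\le C\rho\,|B(z_0,r)|.$$

Since $M(\rho)\ge M(1)$, for large $j$ the function $\kappa'=\kappa\chi_{Z'}$ has mean at least $M(\rho)/4$ on $B(z_0,r)$. As $\ell\le r$, Fubini's theorem gives

$$\int_{B(z_0,2r)}\Big(\int\kappa'\mu_{y,\ell}\,dz\Big)dy\ge\int_{B(z_0,r)}\kappa'.$$

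So $\int\kappa'\mu_{y,\ell}\ge2^{-N-2}M(\rho)$ for some $y$. The ball $B(y,\ell)$ meets $Z'$, whence $y\in Z$ and $\operatorname{dist}(y,\partial Z)\ge\sqrt\ell$. □

We connect these balls through a fixed point. A bounded smooth domain is a John domain. That is, there are $z_*\in Z$, $L\ge1$ and $\alpha\in(0,1)$ such that every point of $Z$ is the initial point of a $1$-Lipschitz curve $\gamma:[0,L]\to Z$ with

$$\gamma(L)=z_*,\qquad\operatorname{dist}(\gamma(s),\partial Z)\ge\alpha s.$$

(A curve that reaches $z_*$ early is continued as a constant.)

**Lemma 4.3.** *For large $j$ and $\sigma\in\{\sigma_j,\sigma_{j-1}\}$, there is a Lipschitz path $(y,r)$ from $(y_j,\ell_j)$ to $(z_*,\sigma)$, of duration between $\ell_j$ and $C\sigma_j^q$, such that*

$$\ell_j\le r\le\sigma,\qquad B(y,5r)\subseteq Z,\qquad|\dot y|+|\dot r|\le2r^{-q}.$$

*With $\eta=r^{2q}$, its cost is at most $C2^j$.*

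*Proof.* Let $\gamma$ start at $y_j$, and set $R(s)=\min\{\sigma,\ell_j+\alpha s/10\}$. For large $j$ we have $R(0)=\ell_j$, $R(L)=\sigma$, and

$$\operatorname{dist}(\gamma(s),\partial Z)\ge\max\{\alpha s,\sqrt{\ell_j}-s\}\ge\tfrac\alpha2\sqrt{\ell_j}\ge10\ell_j.$$

Thus $5R(s)\le5\ell_j+\alpha s/2\le\operatorname{dist}(\gamma(s),\partial Z)$.

Put $(y,r)=(\gamma(s),R(s))$, where $\dot s=R(s)^{-q}$. The duration is $\int_0^LR^q\,ds$, which lies between $\ell_j$ and $L\sigma^q$. Since $d=r^{2q(p-2)}=r^{1-q}$, the cost is at most

$$C\int r^{-1-q}\,dt=C\int_0^L\frac{ds}{R(s)}\le C\Big(\frac1\sigma+\log\frac1{\ell_j}\Big)\le C2^j.\qquad\square$$

We now assemble the example. Let $\Lambda>0$ be a constant to be fixed below, and put $\tau_j=\Lambda2^j/\Gamma_j$. *Stage $j$* consists of four consecutive time intervals, on which $(y,r,\eta)$ is defined as follows.

- On $I_j^1$, the pair $(y,r)$ follows a path of Lemma 4.3 backwards, from $(z_*,\sigma_j)$ to $(y_j,\ell_j)$, and $\eta=r^{2q}$.
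- The interval $I_j^2$ has length $\tau_j$ if $p>2$, and length $\ell_j^2$ if $p=2$. On it $(y,r)=(y_j,\ell_j)$ and $\eta(t)=\ell_j^{2q}\big(1-\ell_j^{-1-q}\operatorname{dist}(t,\partial I_j^2)\big)^+$.
- The interval $I_j^3$ has length $\ell_j^{1+q}$. On it $(y,r)=(y_j,\ell_j)$ and $\eta=\ell_j^{2q}$.
- On $I_j^4$, the pair $(y,r)$ follows a path of Lemma 4.3 from $(y_j,\ell_j)$ to $(z_*,\sigma_{j-1})$, and $\eta=r^{2q}$.

For every $p\ge2$ these definitions give

$$(9)\qquad\int_{I_j^2}d\,dt\le2\ell_j^2,\qquad\int_{I_j^3}d\,dt=\ell_j^2.$$

By (8) and Lemma 4.3, the durations of the stages are summable. Let $t_j$ be the total duration of the stages with index greater than $j$. For $j\ge j_0$ we place stage $j$ on $[t_j,t_{j-1}]$. The stages then fill $(0,b_0]$, where $b_0=t_{j_0-1}$, and they accumulate at $t=0$. The functions $y,r,\eta$ are locally Lipschitz on $(0,b_0]$. We take $j_0$, depending on $\Lambda$, so large that $b_0\le\min\{1,b\}$ and $\tau_j\le1$ for $j\ge j_0$.

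Let $\theta=\tau_j/|I_j^2|$ on $I_j^2$, and $\theta=1$ elsewhere. Let $\kappa(t,\cdot)=\kappa_j$ during stage $j$, and $\kappa(t,\cdot)=\kappa_{j_0}$ for $t>b_0$. Set $k=\theta\kappa$. Then $\theta\in L^1(T)$, we have $\theta\le\ell_j^{-2}$ on $I_j^2$, and $\theta\equiv1$ if $p>2$.

Fix $V\in C_c^\infty(B(0,5))$ with $V(z)=\mathbf 1\cdot z$ on $B(0,4)$. The reference solution is

$$v(t,z)=3+\eta(t)\,r(t)\,V\Big(\frac{z-y(t)}{r(t)}\Big),\qquad0<t\le b_0,$$

with $v(0)=3$ and $v(t)=v(b_0)$ for $t>b_0$. Its forcing is

$$f_0=v_t-\operatorname{div}A(Dv).$$

Each $v(t)$ is constant near $\partial Z$, and $Dv=\eta\mathbf 1$ on $B(y,4r)$. On all four intervals,

$$|v_t|\le C\big(|\dot\eta|r+\eta|\dot y|+\eta|\dot r|\big)\le Cr^q,\qquad|\operatorname{div}A(Dv)|\le C\eta^{p-1}/r\le Cr^q,$$

where we used $2q(p-1)=1+q$. Also $|Dv|\le C$ and $|v-3|\le Cr$. Thus $v$ is Lipschitz on $T\times Z$. After increasing $j_0$, we have $|v-3|\le1$ and $|f_0|\le1$.

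The next result says that every positive perturbation of $v$, however small, reaches a fixed size by time $b_0$. It involves no boundary condition.

**Proposition 4.4.** *For a suitable $\Lambda$ and every sufficiently large $j_0$, there is $c_0>0$ with the following property. Let $w\in\mathcal Y$ satisfy $\varepsilon\le w\le2$ on $[0,b_0]\times Z$ for some $\varepsilon>0$. Suppose that, for almost all $t\le b_0$, the function $x=v+w$ satisfies*

$$(10)\qquad x_t-\operatorname{div}A(Dx)=f_0+\min\{1,k\,\omega(w)\}\quad\text{in }\mathcal D'(Z).$$

*Then $\|w(b_0)\|_1\ge c_0$. The constant $c_0$ does not depend on $\varepsilon$.*

*Proof.* Subtracting the equation for $v$, we see that (6) holds in $B(y,4r)$ with $h=\min\{1,k\omega(w)\}$. By Lemma 2.2 and rescaling, $w$ is continuous on $(0,b_0)\times Z$. Put

$$\Psi(t)=\int\log^+\big(1/w(t)\big)\,\mu_{y(t),r(t)}\,dz.$$

Fix $j\ge j_0$, write $\ell=\ell_j$ and $\delta=\ell^{n_0}$, and consider the statement

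$$(11)\qquad w(t_*,y_*)>\delta/2\quad\text{for some }(t_*,y_*)\in I_j^2\times B(y_j,\ell).$$

*Step 1: (11) implies $\Psi(t_{j-1})\le C_12^{j-1}$, with $C_1$ independent of $\Lambda$, $j_0$ and $\varepsilon$.*

Both $I_j^1$ and $I_j^4$ have length at least $\ell\ge\ell^p$. So Lemma 2.2 applies to $u(s,\zeta)=x(t_*+\ell^ps,\,y_j+\ell\zeta)$. Since $|Dv|\le C$, it yields

$$|w(t_*,z)-w(t_*,y_*)|\le C\big(|z-y_*|/\ell\big)^\nu\quad\text{for }|z-y_*|<\ell.$$

Let $n_1=1+(n_0+1)/\nu$, $r_*=\ell^{n_1}$ and $\delta'=r_*^{n_0}$. For large $j$ we have $r_*\le\ell/2$ and

$$(12)\qquad w(t_*,\cdot)\ge\tfrac12\ell^{n_0}-C\ell^{n_0+1}\ge\delta'\quad\text{on }B(y_*,r_*).$$

From time $t_*$ to the end of $I_j^3$ we use the auxiliary path

$$\tilde r(t)=\min\Big\{\ell,\Big(r_*^2+\int_{t_*}^td\,d\tau\Big)^{1/2}\Big\},\qquad\tilde y(t)=y_*+\frac{\tilde r(t)-r_*}{\ell-r_*}\,(y_j-y_*).$$

Its balls lie in $B(y_j,2\ell)$, where (6) holds. By (9), it ends at $(y_j,\ell)$. Moreover $|\dot{\tilde y}|\le2\dot{\tilde r}\le d/\tilde r$. Using (9) again, together with $b_0\le1$, we see that its cost is at most

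$$1+C\int\frac d{\tilde r^2}\,dt\le1+C\Big(2\log\frac\ell{r_*}+3\Big)\le C2^j.$$

We continue with the path $(y,r)$ on $I_j^4$, whose cost is also at most $C2^j$. Apply Lemma 4.1 to the combined path, at level $\delta'$. By (12) the initial value of $\Psi_{\delta'}$ is zero, so $\Psi_{\delta'}(t_{j-1})\le C2^j$. Since $\log(1/\delta')=n_0n_12^j$, the claim follows from (5).

*Step 2: for a suitable $\Lambda$, the bound $\Psi(t_j)\le C_12^j$ implies (11).*

Suppose that the bound holds and (11) fails. Apply Lemma 4.1 on $I_j^1\cup I_j^2$, at level $\delta$. By (5), (9) and Lemma 4.3,

$$(13)\qquad\frac12\int_{I_j^2}\int\frac hw\,\mu_{y_j,\ell}\,dz\,dt\le(C_1+C_2)2^j,$$

where $C_2$ is also independent of $\Lambda$, $j_0$ and $\varepsilon$.

On $I_j^2\times B(y_j,\ell)$ we have $w\le\ell^4\le\rho_j$ and $\theta\le\ell^{-2}$. For large $j$ we also have $\omega(\rho_j)/\rho_j\le1/\ell$. Therefore, on this set,

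$$\frac hw=\min\Big\{\frac1w,\ \theta\kappa_j\frac{\omega(w)}w\Big\}\ge\theta\,\min\{\kappa_j,1/\ell\}\,\frac{\omega(\rho_j)}{\rho_j}.$$

By Lemma 4.2 and $\int_{I_j^2}\theta\,dt=\tau_j$, the left side of (13) is at least

$$2^{-N-3}\tau_j\Gamma_j=2^{-N-3}\Lambda2^j.$$

We fix $\Lambda=2^{N+4}(C_1+C_2)$ and obtain a contradiction.

*Step 3: conclusion.*

By Steps 1 and 2, $\Psi(t_j)\le C_12^j$ implies $\Psi(t_{j-1})\le C_12^{j-1}$ for every $j\ge j_0$. Since $\Psi\le\log^+(1/\varepsilon)$, the first inequality holds for all $j$ beyond some index depending on $\varepsilon$. Downward induction gives $\Psi(b_0)\le C_12^{j_0-1}$. By Jensen's inequality,

$$\int w(b_0)\,\mu_{z_*,\sigma_{j_0-1}}\,dz\ge\exp(-C_12^{j_0-1}).$$

The density on the left is bounded independently of $\varepsilon$, and the proposition follows. □

**Theorem 4.5.** *Suppose that (3) fails. Let $E=[-1,1]$, $a\equiv1$, $g\equiv1$, $x_0(\lambda)\equiv3+\lambda$, and*

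$$\xi_1=\xi_2=f_0(t,z)+\min\big\{1,\ k(t,z)\,\omega\big((x-v(t,z))^+\big)\big\}.$$

*These data are admissible, with $\theta\equiv1$ if $p>2$, and:*

(i) *for $\lambda<0$ we have $S(\lambda)=\{v+\lambda\}$;*

(ii) *for $\lambda>0$, every $x\in S(\lambda)$ satisfies $\int_Z(x(b_0)-v(b_0))\,dz\ge c_0$;*

(iii) *$S(0)$ contains $v$ and at least one other solution.*

*In particular, $S(\cdot)$ is not l.s.c. at $0$ and has no selection that is continuous at $0$.*

*Proof.* The reaction is bounded by $2$, and it satisfies (2) because $\omega$ is subadditive. So the data are admissible. Since $v+\lambda\ge g$ and $v(t)$ is constant near $\partial Z$, we have $P(f_0,\lambda)=v+\lambda$. Hence $v+\lambda\in S(\lambda)$ for $\lambda\le0$.

Any $x\in S(\lambda)$ equals $P(f_0+h,\lambda)$, where $0\le h\le1$ and $h=0$ on $\{x\le v\}$.

Let $\lambda<0$, and suppose that $h=0$ on $[0,s]$ for some $s\ge0$. Lemma 2.1(ii) gives $x(t)\le v(t)+\lambda+(t-s)^+$. So $h=0$ on $[0,s+|\lambda|]\cap T$. Starting from $s=0$, we obtain (i) in finitely many steps.

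Let $\lambda>0$. Lemma 2.1(ii) gives $\lambda\le x-v\le\lambda+t$. In particular $x\ge g+1$, so in (4) we may perturb $x$ by small test functions of either sign. This yields (10), and Proposition 4.4 gives (ii).

Finally, by Proposition 3.1, solutions with $\lambda\downarrow0$ have a limit point in $S(0)$. By (ii), it differs from $v$. □

*Remark.* In this example the parameter enters only through a constant initial state, and the reaction is bounded and single-valued. By increasing $j_0$ we can make $b_0$ and $\|f_0\|_\infty$ arbitrarily small.

## 5. SENSITIVITY ANALYSIS OF OPTIMAL CONTROL PROBLEMS

We regard $f$ in (1) as a control subject to feedback constraints. For a continuous cost $J:C(T,H)\times E\to\mathbb R$, the optimal value is

$$m(\lambda)=\min\{J(x,\lambda):x\in S(\lambda)\}.$$

Combining the two preceding sections gives our main result.

**Theorem 5.1.** *Let $N\ge1$ and $2\le p<\infty$, and let $\mathcal W$ and $\omega$ be as in Section 2. The following statements are equivalent:*

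(a) *$\displaystyle\int_0^1\frac{d\rho}{M(\rho)\omega(\rho)}=\infty$;*

(b) *for all admissible data, $S(\cdot)$ is Vietoris and Hausdorff continuous;*

(c) *for all admissible data and all continuous costs, $m(\cdot)$ is continuous;*

(d) *for all admissible data with $\xi_1=\xi_2$, problem (1) has exactly one solution for each $\lambda$.*

*If $p>2$, the statements remain equivalent when $H(k)$ is restricted to $\theta\equiv1$.*

*Proof.* By Theorem 3.4 and Proposition 3.3, (a) implies (b) and (d).

Assume (b) and let $\lambda_n\to\lambda$. Optimal states for $\lambda_n$ form a relatively compact sequence with limit points in $S(\lambda)$, so $m(\lambda)\le\varliminf m(\lambda_n)$. An optimal state for $\lambda$ is a limit of elements of $S(\lambda_n)$, so $\varlimsup m(\lambda_n)\le m(\lambda)$. This proves (c).

If (a) fails, the data of Theorem 4.5 violate (b) and (d). For these data and $J(x)=\int_Z(x(b_0)-v(b_0))\,dz$, we have $m(\lambda)=\lambda|Z|$ for $\lambda<0$ and $m(\lambda)\ge c_0$ for $\lambda>0$. So (c) fails as well. When $p>2$, these data have $\theta\equiv1$. □

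*Remark.* The last assertion of the theorem does not extend to $p=2$. Indeed, let $\omega(s)=s$ and $k=\kappa(z)$, with $\kappa\in L^r(Z)$ for some $r>\max\{2,N/2\}$. Then $\int\kappa w^2\le\varepsilon\|Dw\|_2^2+C_\varepsilon\|w\|_2^2$, and the usual energy estimate gives uniqueness whether or not (3) holds.

Note also that (b), (c) and (d) concern all reactions with the prescribed weights and modulus. A particular reaction may be well behaved even though (a) fails.

Since Proposition 4.4 is local, it also applies to the Dirichlet problems of [10], Theorem 5.2. That theorem asserts the convergence of optimal values for a sequence of tracking problems, assuming a Lipschitz coefficient in $L^1(T\times Z)$. For $N\ge2$ and a zero control operator, the optimal control is zero, and the problems considered there include

$$(14)\qquad\left\{\begin{array}{c}\|x-\bar w\|_{L^2(T\times Z)}^2\to\inf=m_n\\[2pt] \text{s.t. }x_t-\Delta x-\frac12\cos(nz_2)D_1^2x=g_n(t,z,x),\quad x|_{T\times\partial Z}=0,\quad x(0)=0\end{array}\right\}.$$

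The limit problem, with value $m_\infty$, has the equation $x_t-\Delta x=g_\infty(t,z,x)$.

**Theorem 5.2.** *Let $N\ge2$. There are Carathéodory functions $g_n,g_\infty$ with values in $[0,1]$ and a bounded target $\bar w$ such that $g_n\to g_\infty$ pointwise, all these functions have a common Lipschitz coefficient $k\in\bigcap_{1\le s<\infty}L^1(T,L^s(Z))$, and $m_n\not\to m_\infty$.*

*Proof.* Fix $z_0\in Z$. Take $p=2$, $\omega(s)=s$ and $\mathcal W=\{\kappa\}$, where $\kappa(z)=\log^2(2+1/|z-z_0|)$. Then $M(\rho)\ge\log^2(1/\rho)$ for small $\rho$, so (3) fails. Let $k=\theta\kappa$ be as in Section 4.

For $0<\varepsilon\le1$, Schauder's theorem gives a solution $u_\varepsilon$ of

$$u_t-\Delta u=\min\{1,k(u^++\varepsilon)\}$$

with zero initial and boundary values. These solutions are bounded in $\mathcal Y$, and $0\le u_\varepsilon\le t$ by the maximum principle. Since $A$ is linear, Proposition 4.4 applies to $w=u_\varepsilon+\varepsilon$. Along a subsequence $\varepsilon\to0$, the $u_\varepsilon$ converge in $C(T,H)$ to a solution $\bar w$ of $\bar w_t-\Delta\bar w=\min\{1,k\bar w^+\}$. It has zero initial and boundary values, and $\|\bar w(b_0)\|_1\ge c_0$.

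Put $g_\infty=\min\{1,kx^+\}$ and $g_n=\min\{1,\min\{k,n\}x^+\}$. Then $\bar w$ is feasible for the limit problem, so $m_\infty=0$. Each $g_n$ is Lipschitz in $x$ with constant $n$, so the only feasible state in (14) is $x=0$. Thus $m_n=\|\bar w\|_{L^2(T\times Z)}^2>0$ for every $n$. □

## 6. EXAMPLES

(i) *Logarithmic weights and moduli.* Let $z_0\in Z$ and $\beta,\gamma\ge0$. Take $\mathcal W=\{\kappa\}$ with $\kappa(z)=\log^\gamma(2+1/|z-z_0|)$, and let $\omega(s)=s\log^\beta(1/s)$ for small $s$. Then $M(\rho)$ is comparable to $\log^\gamma(1/\rho)$ as $\rho\to0$. So the statements of Theorem 5.1 hold exactly when

$$\beta+\gamma\le1.$$

For instance, with $\beta=\gamma=1$ the weight and the modulus are each allowed on their own, but not together. With $\beta=0$, $\gamma>1$ and $p>2$, we obtain a discontinuous solution multifunction whose Lipschitz coefficient is independent of time and lies in every $L^s(Z)$, $s<\infty$.

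(ii) *Spaces of coefficients.* Let $X$ be a Banach space that embeds continuously in $L^2(Z)$ and contains a nonzero nonnegative function. Let $\mathcal W$ consist of the nonnegative elements of its unit ball. Every nonnegative $k\in L^1(T,X)$ has the form required in $H(k)$, with $\theta(t)=\|k(t)\|_X$. Conversely, the coefficient constructed in Section 4 belongs to $L^1(T,X)$, and to $L^\infty(T,X)$ if $p>2$.

Hence, given $H(g)$, $H(a)$, $H_0$ and $H(\xi)$, inequality (2) with $k\in L^1(T,X)$ guarantees the continuity of $S(\cdot)$ if and only if (3) holds for this $\mathcal W$. For $X=\exp L$, Jensen's inequality gives $M(\rho)\le C\log(2/\rho)$ for $\rho\le1$. So in the Lipschitz case $L^1(T,L^\infty(Z))$ can be enlarged to $L^1(T,\exp L)$. By (i), it cannot be enlarged to $L^1(T,\exp L^\tau)$ for any $0<\tau<1$.

(iii) *The criterion is not an integrability condition.* Let $\omega(s)=s$ and let $Z$ be a ball. For $i\ge1$, let $Z_i$ be the set of $z\in Z$ for which the fractional part of $z_1/\ell_i$ is less than $i^{-4}4^{-i}$, where $\ell_i=\exp(-2^i)$. Put

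$$\kappa=\sum_{i\ge1}2^i\chi_{Z_i}.$$

In any ball of radius at least $\ell_i$, the set $Z_i$ has relative measure at most $Ci^{-4}4^{-i}$. It follows that $\|\kappa\|_2\le C\sum i^{-2}<\infty$ and that, for $\rho\le1$,

$$M(\rho)\le C+\sum_{\ell_i>\rho}2^i\le C+2\log(1/\rho).$$

Thus (3) holds for $\mathcal W=\{\kappa\}$. On the other hand, in any fixed ball contained in $Z$, the relative measure of $Z_i$ is at least $ci^{-4}4^{-i}$ for large $i$. So for every $s>2$, this weight fails to be in $L^s$ on every nonempty open subset of $Z$.

Now consider the symmetric decreasing rearrangement of $\kappa$. For large $i$ it is at least $2^i$ on a ball of measure $c\,8^{-i}$. Its function $M$ therefore satisfies $M(\rho)\ge c\rho^{-N/3}$ for small $\rho$, and (3) fails. So two weights with the same distribution function can lie on opposite sides of the criterion.
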